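\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\FWER}{\mathit{FWER}}

\title{\textbf{Vanishing Familywise Error Rates under Dependence:\\ Short Proofs beyond Normality}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Positive correlation can make a multiple testing procedure very conservative. \citet{Dey} states that the familywise error rate (FWER) of Bonferroni's procedure tends to zero in an equicorrelated model with light-tailed noise. He also states that, in positively correlated elliptically contoured models with bounded means, an FWER-controlling step-down procedure rejects nothing with probability tending to one. We give short, self-contained proofs of both theorems. The first follows from two one-line inequalities, applied at two quantiles of the common factor. The second reduces to a scale-invariant event, whose probability can be computed under normality, so no comparison inequality is needed. Both proofs use fewer assumptions than the original statements. They also avoid a step of the original argument that can fail under its hypotheses.
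\end{abstract}

\noindent\textbf{\textit{Keywords.}} Bonferroni procedure, Elliptically contoured distributions, Equicorrelation, Familywise error rate, Step-down procedures.

\section{Introduction}\label{sec:1}

Test statistics that share a control group or a source of noise tend to be large together. Bonferroni's procedure remains valid under such dependence, but its familywise error rate (FWER henceforth) may lie far below the nominal level when there are many hypotheses.

For normal statistics with common correlation $\rho>0$, \citet{DB} obtained the asymptotic bound $\alpha(1-\rho)$ at nominal level $\alpha$. \citet{DeyB} showed that the limit is in fact zero, and passed to unequal correlations through the inequality of \citet{Slepian}. \citet{DeyStep} carried the conclusion over to step-down procedures.

\citet{Dey} took up the non-normal case. The main result of that paper, its Theorem 3.2, is the zero limit of the Bonferroni FWER in a general equicorrelated model. The argument combines an integral bound with a free parameter, an application of l'H\^opital's rule in which the critical value is differentiated in the number of hypotheses, an estimate of a convolution density, and a change of $\rho$. The last step is not valid in general (see Remark \ref{rem:gap}). The most general result of that paper, its Theorem 5.3, treats step-down procedures in elliptically contoured models. It draws in addition on the comparison inequality of \citet{DasGupta}, an argument of \citet{DeyB} and a theorem of \citet{GS}. We know of no other proof of either result.

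Here we prove both theorems without these tools. In the equicorrelated model, Boole's inequality bounds the FWER by a tail probability of the noise, and the definition of the critical value bounds the same tail at a slightly smaller argument. Comparing the two finishes the proof, with no asymptotic evaluation of the critical value. In the elliptical model, we compare the largest statistic with the maximum of a small fraction of the decorrelated statistics. The outcome of this comparison does not depend on the radial part of the distribution.

Several ingredients are borrowed. Separating the common factor from the noise is standard in exchangeable models \citep{FDR,DeyB}. \citet{DeyB} exploit the fact that positive correlation shrinks a normal maximum by a constant factor. The reduction of a step-down procedure to its first cutoff is from \citet{DeyStep}. That a scale-invariant statistic has the same law under all spherical densities is classical \citep{Efron,FKN}.

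Section \ref{sec:2} describes the models and the statements to be proved. Section \ref{sec:3} treats the equicorrelated model. Sections \ref{sec:4} and \ref{sec:5}, which do not use Section \ref{sec:3}, treat the elliptical model and step-down procedures. Section \ref{sec:6} concludes.

For a cdf $H$ we write $\overline H=1-H$. The standard normal cdf and density are $\Phi$ and $\phi$.

\section{Preliminaries}\label{sec:2}

\subsection{The Testing Problem and the Procedures}

We observe $X_1,\ldots,X_n$, where every $X_i-\mu_i$ has the same continuous cdf $F^\star$, not depending on $n$. The hypotheses are
$$H_{0i}:\mu_i=0\quad\text{vs}\quad H_{1i}:\mu_i>0,\qquad 1\le i\le n.$$
The FWER of a procedure $T$ is the probability that it rejects some true null, and $R_n(T)$ is its total number of rejections. Fix $\alpha\in(0,1)$, and let $c_n$ be the smallest solution of
$$\Prob(X_1-\mu_1>c_n)=\alpha/n.$$
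Bonferroni's procedure rejects $H_{0i}$ when $X_i>c_n$. We denote its FWER by $\FWER_{Bon}(n)$.

A step-down procedure has cutoffs $0\le u_1\le\cdots\le u_n\le1$. It orders the $p$-values $P_i=1-F^\star(X_i)$, and rejects the hypothesis belonging to $P_{(i)}$ when $P_{(j)}\le u_j$ for all $j\le i$. It \textit{controls the FWER at level $\alpha$} if its FWER is at most $\alpha$ whatever the dependence among the $p$-values. This is the sense required by the theorem of \citet{GS} that \citet{Dey} invokes. The procedure of \citet{Holm} is the standard example.

\subsection{The Two Dependence Structures}

In the \textit{equicorrelated model}, $\rho\in(0,1)$ and
$$X_i=\mu_i+\sqrt{1-\rho}\,Z_i+\sqrt\rho\,U,$$
where $Z_1,\ldots,Z_n\sim F$ and $U\sim G$ are independent. The cdfs $F$ and $G$ have densities $f$ and $g$, mean zero and variance one.

In the \textit{elliptical model}, $\Sigma_n=(\rho_{ij})$ is a correlation matrix and
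$$X=\mu+\Sigma_n^{1/2}Y,$$
where $Y$ has a spherical density $t_n(\|y\|^2)$ on $\mathbb R^n$. For nonsingular $\Sigma_n$, this says exactly that $X-\mu$ has the elliptically contoured density $|\Sigma_n|^{-1/2}t_n(x'\Sigma_n^{-1}x)$.

\subsection{The Statements to be Proved}

\citet{Dey} imposes the following conditions:
\begin{itemize}
\item[(i)] $G(a)<1$ for some $a>0$;
\item[(ii)] $f$ is non-increasing on $\mathbb R^+$, and
\begin{equation}\label{eq:tail}
\lim_{x\to\infty}\frac{f(x)}{f(x-b)}=0\qquad\text{for every }b>0.
\end{equation}
\end{itemize}
The ratio in \eqref{eq:tail} presupposes that $f(x)>0$ for large $x$. Under (i) and (ii), that paper makes three assertions as $n\to\infty$, each for an arbitrary configuration of true and false nulls.
\begin{itemize}
\item[(A)] In the equicorrelated model, $\FWER_{Bon}(n)\to0$ (its Theorems 3.2 and 3.3).
\item[(B)] In the elliptical model with $\liminf\rho_{ij}=\delta>0$, $\FWER_{Bon}(n)\to0$ (its Theorem 4.1).
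\item[(C)] In the setting of (B), if $\sup\mu_i<\infty$, then $\Prob(R_n(T)\ge1)\to0$ for every step-down procedure $T$ controlling the FWER at level $\alpha$ (its Theorem 5.3).
\end{itemize}
We prove (A) from \eqref{eq:tail} alone, and (B) and (C) without either (i) or (ii).

\section{Limiting Bonferroni FWER in the Equicorrelated Model}\label{sec:3}

We begin with the main theorem.

\begin{theorem}\label{thm:A}
In the equicorrelated model, suppose that \eqref{eq:tail} holds. Then $\FWER_{Bon}(n)\to0$ for every configuration of true and false nulls.
\end{theorem}

\begin{proof}[\textbf{\upshape Proof of Theorem \ref{thm:A}.}]
Fix $\varepsilon\in(0,1/2)$. Since $G$ is continuous, there are $u<v$ with $\overline G(u)=2\varepsilon$ and $\overline G(v)=\varepsilon$. Put
$$x_n=\frac{c_n-\sqrt\rho\,u}{\sqrt{1-\rho}},\qquad b=\frac{\sqrt\rho\,(v-u)}{\sqrt{1-\rho}}>0.$$
A false rejection requires that $U>u$ or that some $Z_i>x_n$. Hence
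\begin{equation}\label{eq:upper}
\FWER_{Bon}(n)\le2\varepsilon+n\overline F(x_n).
\end{equation}
The independent events $U>v$ and $Z_1>x_n-b$ together force $X_1-\mu_1>c_n$. Hence
\begin{equation}\label{eq:lower}
\varepsilon\,\overline F(x_n-b)\le\alpha/n.
\end{equation}
As $\overline F$ is positive everywhere, \eqref{eq:lower} shows that $x_n\to\infty$. Integrating $f(x)=o(f(x-b))$ over $(x_n,\infty)$ gives $\overline F(x_n)=o(\overline F(x_n-b))$, which is $o(1/n)$ by \eqref{eq:lower}. So \eqref{eq:upper} yields $\limsup\FWER_{Bon}(n)\le2\varepsilon$, and $\varepsilon$ is arbitrary.
\end{proof}

\begin{remark}\label{rem:weak}
The proof uses no moments, and no independence among the $Z_i$. It needs only that each $Z_i$ is independent of $U$, that $G$ is continuous, and that $\overline F(x)/\overline F(x-b)\to0$ for every $b>0$. The last condition is the criterion of \citet{Gnedenko} for the law of large numbers for sample maxima. The conclusion also holds if $F$ has a finite right endpoint, since \eqref{eq:lower} then forces $\overline F(x_n)=0$ for large $n$.
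\end{remark}

\begin{remark}\label{rem:gap}
The argument in \citet{Dey} passes through the claim, equation (3) there, that $F^n(d\,c_n/\sqrt{1-\rho})\to1$ for some $d\in(0,1)$. This is obtained by changing $\rho$ in an earlier limit while keeping $c_n$, although $c_n$ depends on $\rho$. The claim can fail under (i) and (ii). Let $F=\Phi$, and let $U$ be uniform on $[-\sqrt3,\sqrt3]$. Then
$$\frac{c_n}{\sqrt{1-\rho}}\le\Phi^{-1}(1-\alpha/n)+\sqrt{\frac{3\rho}{1-\rho}}=(1+o(1))\sqrt{2\log n},$$
so $F^n(d\,c_n/\sqrt{1-\rho})\to0$ for every $d\in(0,1)$. Theorem \ref{thm:A} shows that assertion (A) is nevertheless correct.
\end{remark}

\section{Limiting Bonferroni FWER in the Elliptical Model}\label{sec:4}

We need only the following property of the correlations: there are $r\in(0,1)$ and $m\ge0$ such that
\begin{equation}\label{eq:row}
\text{for every $n$, some row of $\Sigma_n$ has at most $m$ entries smaller than $r$.}
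\end{equation}
If $\liminf\rho_{ij}=\delta>0$, then for some $m$ we have $\rho_{ij}\ge\delta/2$ whenever $i,j>m$. So the last row satisfies \eqref{eq:row} with $r=\delta/2$.

The next result contains (B). It says that the centered statistics stay below a fixed fraction of the critical value.

\begin{theorem}\label{thm:B}
In the elliptical model, suppose that \eqref{eq:row} holds, and let $\theta=(1-r^2)^{1/6}\in(0,1)$. Then
$$\lim_{n\to\infty}\Prob\Big(\max_{i\le n}(X_i-\mu_i)>\theta c_n\Big)=0.$$
In particular, $\FWER_{Bon}(n)\to0$ for every configuration of true and false nulls.
\end{theorem}

\begin{proof}[\textbf{\upshape Proof of Theorem \ref{thm:B}.}]
The rows $a_1',\ldots,a_n'$ of $\Sigma_n^{1/2}$ are unit vectors with $a_i'a_j=\rho_{ij}$, and $X_i-\mu_i=a_i'Y$. By rotational invariance, each coordinate $Y_i$ also has cdf $F^\star$. For $n\ge3$, put
$$k=\lceil n/\log n\rceil,\qquad M=\max_{i\le n}a_i'Y,\qquad L=\max_{i\le k}Y_i.$$
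Then
\begin{equation}\label{eq:key}
\Prob(M>\theta c_n)\le\Prob(L>c_n)+\Prob(M>\theta L)\le\frac{\alpha k}{n}+\Prob(M>\theta L),
\end{equation}
so it suffices to show that $\Prob(M>\theta L)\to0$. This event depends only on the direction $Y/\|Y\|$, which is uniform on the sphere for every spherical density. In computing its probability we may therefore take $Y\sim N(0,I_n)$. With $\ell=\sqrt{2\log n}$,
$$\Prob(M>\theta L)\le\Prob(L\le\theta\ell)+\Prob(M>\theta^2\ell).$$
Since $\overline\Phi(x)\ge\phi(x+1)$ for $x\ge0$, the first term is
$$\Phi(\theta\ell)^k\le\exp\{-k\,\phi(\theta\ell+1)\}=\exp\{-n^{1-\theta^2+o(1)}\}\longrightarrow0.$$
For the second term, let $j$ be the row given by \eqref{eq:row}. All but at most $m$ indices $i$ satisfy
$$\|a_i-ra_j\|^2=1-2r\rho_{ij}+r^2\le1-r^2=\theta^6.$$
For these indices, $a_i'Y>\theta^2\ell$ requires that $(a_i-ra_j)'Y>\theta^3\ell$ or that $r\,a_j'Y>(\theta^2-\theta^3)\ell$. Boole's inequality gives
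$$\Prob(M>\theta^2\ell)\le n\overline\Phi(\ell)+\overline\Phi\big((\theta^2-\theta^3)\ell/r\big)+m\overline\Phi(\theta^2\ell)\longrightarrow0,$$
because $n\overline\Phi(\ell)\le n\phi(\ell)/\ell\le1/\ell$.

Finally, $F^\star$ is symmetric, so $c_n>0$ for $n\ge2$. A false rejection therefore requires $M>c_n>\theta c_n$.
\end{proof}

\section{Limiting Rejection Probability of Step-down Procedures}\label{sec:5}

The margin between $\theta c_n$ and $c_n$ absorbs bounded means, and this gives (C).

\begin{theorem}\label{thm:C}
In the elliptical model, suppose that \eqref{eq:row} holds and that $\mu^\star=\sup\mu_i<\infty$. Let $T$ be a step-down procedure controlling the FWER at level $\alpha$. Then $\Prob(R_n(T)\ge1)\to0$ for every configuration of true and false nulls.
\end{theorem}

\begin{proof}[\textbf{\upshape Proof of Theorem \ref{thm:C}.}]
First, $u_1\le\alpha/n$. This is the simplest case of the theorem of \citet{GS}, and the standard example of equality in Boole's inequality proves it. Let $W$ be uniform on $(0,1)$, and take as null $p$-values the fractional parts of $W+i/n$, $1\le i\le n$. Each is uniform on $(0,1)$, and their minimum is uniform on $(0,1/n)$. FWER control gives $\min(1,nu_1)\le\alpha<1$, as required.

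Next, $c_n\to\infty$. Otherwise $c_n$ increases to a finite $c>0$, and $c_{n_0}>\theta c$ for some $n_0$. Then $\Prob(X_1-\mu_1>\theta c_n)\ge\alpha/n_0$ for all $n$, contrary to Theorem \ref{thm:B}.

Now $T$ rejects nothing unless some $P_i\le\alpha/n$, that is, unless some $X_i\ge c_n$. For large $n$ this implies
$$X_i-\mu_i\ge c_n-\mu^\star>\theta c_n,$$
and Theorem \ref{thm:B} completes the proof.
\end{proof}

\begin{remark}
FWER control has to be understood as in Section \ref{sec:2}. If it were required only under the given model, (C) would be false. Indeed, the single-step procedure that uses the exact $(1-\alpha)$-quantile of $\max_i(X_i-\mu_i)$ has FWER equal to $\alpha$ under the global null for every $n$.
\end{remark}

\section{Concluding Remarks}\label{sec:6}

The zero limit in the equicorrelated model comes from the pair of inequalities \eqref{eq:upper} and \eqref{eq:lower}. In the elliptical model it comes from \eqref{eq:key} and two normal tail bounds. Neither argument needs the growth rate of the critical value, which is why both are short.

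The proofs also show which assumptions can be dropped:
\begin{itemize}
\item in the equicorrelated model, condition (i), the monotonicity of $f$, and the independence among the noise variables;
\item in the elliptical model, every tail condition, so that multivariate $t$ statistics are included, and every condition on the correlations outside a single row.
\end{itemize}

Our treatment of step-down procedures relies on the fact that the smallest $p$-value decides whether anything is rejected. Step-up procedures lack this property, and we make no claim about them.

\end{document}
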